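# Reinforcement Learning in Linear MDPs: The Optimal Regret of Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regret a given linear representation costs in a given finite-horizon Markov Decision Process (MDP). We define an explicit quantity, the *regret modulus*, and show that it lower bounds the regret of a learner that knows the transitions and only has to choose among three reward functions. We then give a polynomial-time algorithm that knows neither transitions nor rewards. It matches this bound on every low-rank MDP and for every number of episodes $K$, up to a factor polynomial in the dimension, the horizon and $\log K$. The result needs no gap, uniqueness or reachability assumption and has no instance-dependent burn-in. It fails under Bellman closure. Finally, we show that, without a gap, universally spanning optimal features (UniSOFT) can reduce the regret from polynomial to constant.

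## 1 Introduction

The same Reinforcement Learning (RL) problem can be linear in many feature maps, and the choice among them affects how much exploration is needed. Worst-case bounds see this choice only through the dimension. Comparing representations requires the regret that each one allows on the problem at hand.

Papini et al. (2021b) began this comparison for linear MDPs. Given a positive action gap, they showed that constant regret is governed by UniSOFT: the features of the optimal policy must span all reachable features. This condition is binary. Under a gap it separates constant from logarithmic expected regret, and in high probability even that distinction disappears (Zhang et al., 2024). It does not describe the range between $\log K$ and $\sqrt K$, which matters when gaps are small or absent. Existing instance-optimal results do not cover this range for linear MDPs either (see App. A). A central obstacle is that the agent must learn where information can be collected cheaply, and this could cost more than collecting it.

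**Contributions.** **1)** We define the regret modulus $\mathcal C_K(M)$, a quantitative version of UniSOFT, and prove that it is a local minimax lower bound even with known transitions. **2)** Our main result is that a single efficient algorithm, LSVI-PRICE, has regret at most $\mathrm{poly}(d,H,\log K)\,(1+\mathcal C_K(M))$ on every low-rank MDP. Thus, instance by instance, unknown transitions cost at most this factor. We also show that the statement is false under Bellman closure. **3)** We use the modulus to compare representations. We obtain a tight polynomial rate under a margin condition, constant expected regret without a gap, and representation selection at no cost in the number of candidates.

## 2 Preliminaries

Let $M=(\mathcal S,\mathcal A,H,\{r_h\},\{P_h\},\mu)$ be an episodic MDP with a measurable state space and finitely many actions. We write $P_hV(s,a)$ for the expectation of $V$ at the next state. Initial states are i.i.d. from $\mu$, and rewards are observed with independent $\mathcal N(0,1)$ noise.

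Before episode $k$, the agent commits to a policy $\pi_k\in\Pi$. Policies may randomize and may use the states and actions of the current episode. We fix a deterministic policy $\pi^\star$ that is greedy for $Q^\star$ and set
$$\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a),\qquad \Delta(\pi)=\mathbb E_\pi\sum_{h=1}^H\Delta_h(s_h,a_h),\qquad R(K)=\sum_{k=1}^K\Delta(\pi_k).$$
By telescoping, $\Delta(\pi)$ is the expected return of $\pi^\star$ minus that of $\pi$.

**Linear Representation.** The agent knows feature maps $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$.

**Assumption 1** (Low-rank MDP; Jin et al., 2020). *For all $h$, we have $\|\phi_h\|\le1$ and $r_h=\phi_h^\top\theta_h\in[0,1]$ with $\|\theta_h\|\le\sqrt d$. For each bounded $V$, we have $P_hV=\phi_h^\top\mu_h(V)$ for a vector with $\|\mu_h(V)\|\le\sqrt d\,\|V\|_\infty$.*

Let $\Lambda_h^\star=\mathbb E_{\pi^\star}[\phi_h\phi_h^\top]$, and let $\lambda_+$ be the smallest positive eigenvalue among these matrices. The representation is *UniSOFT* if $\phi_h(s_h,a_h)\in\mathrm{Im}\,\Lambda_h^\star$ almost surely, for every policy and stage. The *margin function* is
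$$m(t)=\mathbb P_{\pi^\star}\Big(\min_h\min_{a\ne\pi_h^\star(s_h)}\Delta_h(s_h,a)<t\Big).$$
We say that $M$ has *margin* $\alpha>0$ if $m(t)=O(t^\alpha)$. Unique optimal actions with minimum gap $\Delta_{\min}$ give $m(\Delta_{\min})=0$.

| Instance | Known regret in low-rank MDPs | Regret modulus (Thm. 6) |
|---|---|---|
| Arbitrary | $\widetilde O(d\sqrt{H^3K})$ for large $K$ (He et al., 2023) | $\le4\sqrt{HK}$ |
| Gap, unique optimal actions | $\widetilde O(d^2H^3/\Delta_{\min}+d^6H^5)$ (Zhang et al., 2026) | $\le16H/\Delta_{\min}$ |
| Margin $\alpha$ | – | $O(K^{1/(2+\alpha)})$, attained |
| Margin $\alpha$ and UniSOFT | – | $O(K^{(1-\alpha)_+/2})$ |

*Table 1: Special cases of the characterization. The cited bounds assume known rewards. We do not improve their powers of $d$ and $H$.*

## 3 Optimal Regret for Linear MDPs

Stack the stages into $\theta\in\mathbb R^{dH}$ and $\Psi^\pi=(\mathbb E_\pi\phi_h)_{h}\in\mathbb R^{dH}$, and write $\Psi^\star=\Psi^{\pi^\star}$. For $v\in\mathbb R^{dH}$, let $M_v$ be the MDP with the transitions of $M$ and reward parameter $\theta+v$. Its optimal value is $J(\theta+v)=\max_\pi\langle\theta+v,\Psi^\pi\rangle$.

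**Definition 2** (Regret modulus). *Let*
$$\ell(v)=J(\theta+v)+J(\theta-v)-2J(\theta),\qquad \mathcal I(\pi,v)=\mathbb E_\pi\sum_h(\phi_h^\top v_h)^2 .$$
*With the conventions $x/0=\infty$ and $\sup\emptyset=0$, define*
$$\Gamma(v)=\inf_{\pi\in\Pi}\frac{\Delta(\pi)+\ell(v)}{\mathcal I(\pi,v)},\qquad \mathcal C_K(M)=\sup_{v:\,\ell(v)>0}\min\{K\ell(v),\,\Gamma(v)\}.$$

Here $\ell(v)$ measures the loss per episode from not knowing the sign of $v$, and $\Gamma(v)$ is the lowest cost of one unit of information about that sign. For each $v$, the agent either ignores the sign and pays $K\ell(v)$, or learns it and pays $\Gamma(v)$. UniSOFT says that $\pi^\star$ gives information about every relevant $v$. The modulus accounts for how much information each policy gives and at what cost.

Let $\Delta^v(\pi)=J(\theta+v)-\langle\theta+v,\Psi^\pi\rangle\ge0$. We will use three facts:
$$\Delta^v(\pi)+\Delta^{-v}(\pi)=\ell(v)+2\Delta(\pi),\tag{1}$$
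$$\langle v,\Psi^\pi-\Psi^\star\rangle\le\ell(v)+\Delta(\pi),\tag{2}$$
$$0\le\ell(v)\le\ell(2v)/2.\tag{3}$$
The first follows from the definitions. For the second, lower bound $J(\theta+v)$ using $\pi$ and $J(\theta-v)$ using $\pi^\star$. The third holds because $\ell$ is convex and even, with $\ell(0)=0$.

### 3.1 The Regret Modulus is a Lower Bound

**Theorem 3.** *For every $M$, every $K$, every $v$ with $\ell(v)>0$, and every algorithm,*
$$\max_{u\in\{0,v,-v\}}\mathbb E_{M_u}[R(K)]\ \ge\ \tfrac1{32}\min\{K\ell(v),\Gamma(v)\}.$$
*This holds even if the algorithm is given the transitions, $\mu$, $\theta$, $v$ and $K$.*

Alternatives to $M$ must appear in any such bound, because the algorithm that always plays $\pi^\star$ has no regret on $M$.

**Proof sketch of Theorem 3.** An algorithm whose regret on $M$ is much smaller than $\Gamma(v)$ collects little information during its first $\Gamma(v)/(4\ell(v))$ episodes. It therefore behaves similarly on $M_v$ and $M_{-v}$. By (1), it loses a constant fraction of $\ell(v)$ per episode on one of them. The full proof is in App. B.

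### 3.2 The Regret Modulus is Attainable

Set $\iota=10\log(2dHK)$ and, for large enough universal constants $C_\beta,C_c$,
$$\beta=C_\beta dH\sqrt\iota,\quad B=3\beta\sqrt{dH},\quad c=C_cd^3H^2\iota^2,\quad \gamma=32cdH\iota,\quad T=14H .$$
LSVI-PRICE is least-squares value iteration with a bonus that pays a price $\eta$ per unit of information. It runs in phases, each with a fixed price.

> **Algorithm 1: LSVI-PRICE.** Start with $\eta=8B^2$ and no data, and stop after $K$ episodes in total. Let $G_h=2\eta(H-h)$. Number the episodes within the current phase, and write $x_h^i=\phi_h(s_h^i,a_h^i)$ and $y_h^i$ for the observed features and rewards. In episode $k$:
>
> 1. With $\sigma_h^i=\max\{\|x_h^i\|_{(\Sigma_h^i)^{-1}},1/K\}$, form
> $$\Lambda_h^k=I+\sum_{i<k}x_h^ix_h^{i\top},\qquad \Sigma_h^k=I+\sum_{i<k}x_h^ix_h^{i\top}/\sigma_h^i,$$
> and the functions $q_h^k=\|\phi_h\|^2_{(\Lambda_h^k)^{-1}}$ and $p_h^k=\|\phi_h\|_{(\Sigma_h^k)^{-1}}$.
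>
> 2. For $\varepsilon\in\{\pm1\}^{dH}$, the routine PLAN$(\varepsilon)$ sets $V_{H+1}=0$ and computes, for $h=H,\dots,1$,
> $$w_h=(\Lambda_h^k)^{-1}\sum_{i<k}x_h^i\big(y_h^i+\min\{V_{h+1}(s_{h+1}^i),T\}\big)+2\beta\sqrt H(\Lambda_h^k)^{-1/2}\varepsilon_h,$$
> $$z_h=(\Sigma_h^k)^{-1}\sum_{i<k}x_h^i\,(V_{h+1}(s_{h+1}^i)-T)_+/\sigma_h^i,$$
> $$Q_h=\phi_h^\top w_h+\eta q_h^k+\min\{G_h,\ \phi_h^\top z_h+2c\eta p_h^k\},\qquad V_h=\max_aQ_h(\cdot,a).$$
>
> 3. Call PLAN with two independent uniform sign vectors, obtaining $Q^k$ and $\widetilde Q^k$. Play the greedy policy $\pi_k$ of $Q^k$.
>
> 4. Record the *audit*
> $$X_k=\min\Big\{3\eta H^2,\ \sum_h\big(\widetilde V_h^k(s_h^k)-\widetilde Q_h^k(s_h^k,a_h^k)\big)\Big\}.$$
> If $\sum_{i\le k}X_i>20\eta\gamma$, double $\eta$, discard the data and start a new phase.

**Theorem 4.** *Under Asm. 1, for every $M$ and every $K$, LSVI-PRICE runs in time $\mathrm{poly}(d,H,|\mathcal A|,K)$ and satisfies*
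$$\mathbb E_M[R(K)]\le C\,d^7H^6\iota^4\,\big(1+\mathcal C_K(M)\big),$$
*where $C$ is a universal constant.*

Together, Thm. 3 and Thm. 4 give
$$\mathbb E_M[R(K)]\le\mathrm{poly}(d,H,\log K)\Big(1+\sup_v\ \inf_{\mathsf A}\ \max_{u\in\{0,\pm v\}}\mathbb E^{\mathsf A}_{M_u}[R(K)]\Big),$$
where the competitor $\mathsf A$ knows the dynamics and the three candidate rewards. Some polynomial factor is unavoidable: $\mathcal C_K\le4\sqrt{HK}$, while the minimax regret is $\Omega(d\sqrt K)$ already for $H=1$ (Dani et al., 2008). The modulus can be far below every entry of Table 1. App. F gives an instance where it is at most 30 and the gap-dependent and worst-case bounds are of order $\sqrt K$.

**Remark 1.** As in the lower bound of Papini et al. (2021b), the alternative reward parameters are unconstrained, so $M_v$ may violate the normalization in Asm. 1. The proof of Thm. 4 only uses perturbations with $\max_h\|v_h\|\le2B$, and both theorems hold with this restriction. We do not claim optimality against a learner that exploits a sharper norm constraint.

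Small perturbations suffice when some policy has feature covariance at least $\kappa I$ at every stage. In that case $\Gamma(v)\le(H+2\sqrt H\|v\|)/(\kappa\|v\|^2)$. Restricting to $\|v\|\le\rho\le1$ then changes $\mathcal C_K$ by at most $3H/(\kappa\rho^2)$.

**Proof sketch of Theorem 4.** The proof, given in App. C, has three parts.

(a) *Errors in the dynamics act as rewards.* PLAN returns the exact optimal $Q$-function for the true transitions and a modified reward. This reward has a linear part $\theta+u$ with $\|u_h\|_{\Lambda_h^k}\le B$, plus a bonus between $\eta q_h^k$ and $\eta b_h^k$, where $b=2q+3cp$. Over a phase, $b$ sums to at most $\gamma$.

The difficulty is that values reach order $\eta H$, and $\eta$ can be of order $\sqrt K$. Ordinary regression would inflate $B$ by a factor $\eta$. Truncating values at $H$ would undervalue informative states that are rarely reached. We therefore regress the excess $(V-T)_+$ separately. A comparison with earlier episodes shows that its conditional means sum to $O(\eta\gamma)$ over the data, so its error fits within the bonus $c\eta p$.

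(b) *A high enough price gives low regret.* Let $L=\ell(2u)$. Optimality of $\pi_k$ for the modified reward gives
$$\eta q(\nu)\le2\Delta(\nu)+L/2+\eta b(\pi_k)\quad\text{for every policy }\nu,$$
where $q(\nu)$ and $b(\nu)$ are expected sums over an episode. If $L>\mathcal C_K/K$, the definition of the modulus provides a policy $\nu$ that is cheap relative to its information about $u$. For $\eta\ge8B^2(1+\mathcal C_K)$, this forces $L\le\eta b(\pi_k)$. The algorithm never has to find $\nu$.

(c) *The audit finds the price.* Up to constants and bonus terms, the expected audit bounds the regret from above. Once the price is high enough, the cumulative audit stays below its threshold.

### 3.3 Bellman Closure is Not Sufficient

Bellman closure requires only that the Bellman operator map linear $Q$-functions to linear $Q$-functions (Zanette et al., 2020b). The theory of UniSOFT is the same for this class as for low-rank MDPs. The regret modulus separates the two.

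**Proposition 5.** *For every $K$, there is a family of Bellman-closed MDPs with common features and $d=H=2$, all with $\mathcal C_K(M)\le1$, such that every algorithm has $\mathbb E_M[R(K)]\ge\sqrt K/8$ on some member.*

Under Bellman closure, actions with identical features can lead to different amounts of information, so a useful action can be hidden among many useless ones (App. F).

## 4 Comparing Representations in Low-Rank MDPs

By Thm. 3 and Thm. 4, comparing representations amounts to evaluating their moduli. Proofs for this section are in App. D.

**Theorem 6.** *Under Asm. 1,*
$$\mathcal C_K(M)\le\inf_{t>0}\Big\{\frac{16H}t+4\sqrt{HK\,m(t)}\Big\}.$$
*If the representation is UniSOFT, then also*
$$\mathcal C_K(M)\le\sup_{t>0}\ m(t)\min\Big\{Kt,\frac{64H}{\lambda_+t}\Big\}.$$
*For every $\alpha>0$, there is an MDP with margin $\alpha$ and two representations: a UniSOFT one with $\mathcal C_K\le8$, and another with $\mathcal C_K\ge K^{1/(2+\alpha)}/(1+\alpha)$ for all $K$.*

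This gives the last column of Table 1. Every exponent in $(0,1/2)$ is the local minimax regret exponent of some fixed instance. Without a gap, a good representation can thus save a power of $K$.

Thm. 4 does not distinguish constant from polylogarithmic regret. A small modification recovers constant regret. Run epochs $j=1,2,\dots$ of $n=2^j$ episodes. If the design matrices of epoch $j-1$ satisfy $\lambda_{\min}(\Lambda_h)\ge n/j$ for all $h$, play the greedy policy of plain ridge LSVI fitted to that epoch. Otherwise, and for $j=1$, run LSVI-PRICE with $K=n$.

**Theorem 7.** *This algorithm satisfies the bound of Thm. 4 for all $K$ at once, with $\iota^5$ in place of $\iota^4$. If every $\Lambda_h^\star$ is invertible and $M$ has margin $\alpha>1$, then $\sup_K\mathbb E_M[R(K)]<\infty$.*

Finally, suppose the agent has $N$ representations satisfying Asm. 1. Let $\mathcal Z$ contain all ways of choosing one of them at each stage. LSVI-LEADER (Papini et al., 2021b) competes with the LSVI-UCB bound of the best element of $\mathcal Z$, at a cost of $\sqrt N$ or $N$. One can instead compete with its modulus, with no dependence on $N$.

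**Corollary 8.** *There is a representation, determined by the $N$ feature maps alone, on which LSVI-PRICE satisfies the bound of Thm. 4 with the smallest modulus over $\mathcal Z$.*

Constructing it means intersecting $N$ known function spaces. This needs no samples, but its computational cost depends on how the features are specified.

## 5 Conclusions

We characterized the local minimax regret of every low-rank MDP for every number of episodes, up to $\mathrm{poly}(d,H,\log K)$, and attained it efficiently. Reward perturbations alone determine the answer, although the dynamics are unknown. The factor $d^7H^6$ is large, and its best value is open. Our lower bound relies on unknown, noisy rewards, so known rewards call for a different modulus. By Prop. 5, so does Bellman closure.

# Appendix

## A Related Work

Instance-optimality usually refers to the coefficient of $\log K$ as $K\to\infty$ (Graves and Lai, 1997; Lattimore and Szepesvári, 2017; Dong and Ma, 2023). Finite-time versions exist for linear bandits (Tirinzoni et al., 2020; Kirschner et al., 2021). The closest work is that of Wagenmaker and Foster (2023), who treat general model classes, including tabular MDPs. They obtain the sharp asymptotic constant, which we do not. However, they need a unique optimal decision and a positive gap, and their bounds contain further instance-dependent terms.

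Wagenmaker and Jamieson (2022) give instance-dependent bounds for policy identification in linear MDPs, where exploration incurs no regret. Sturm and Tschiatschek (2025) study constant regret with unknown features. For $H=1$, margin conditions were studied by Goldenshluger and Zeevi (2013) and Papini et al. (2021a), among others.

Measuring difficulty through hardest alternatives and moduli of continuity is classical (Donoho and Liu, 1991; Cai and Low, 2015). Local minimax results are known for value estimation (Khamaru et al., 2021) and for bandits on ellipsoids (Zhang et al., 2025). Thm. 3 is a standard change-of-measure argument. The new content is that its bound can be attained adaptively with unknown dynamics.

Several ingredients of the algorithm have precedents. Trading regret against information at a fixed rate underlies the decision-estimation coefficient (Foster et al., 2021). Inverse-count and quadratic bonuses appear in Kolter and Ng (2009), Jun et al. (2017) and Oh and Lee (2026). Treating regression errors as reward perturbations, and dominating them by random noise, follows Abeille and Lazaric (2017) and Zanette et al. (2020a,b). Weighting samples by their uncertainty is used by He et al. (2022, 2023), and error bounds that scale with a small value function by Wagenmaker et al. (2022). The covering argument follows Jin et al. (2020), and the first-deviation argument in App. D is in the spirit of Dann et al. (2021).

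## B The Regret Modulus is a Lower Bound: Proofs of Section 3.1

Let $D=\min\{K\ell(v),\Gamma(v)\}$ and $n=\lceil D/(4\ell(v))\rceil\le K$. We may assume $\mathbb E_M[R(K)]\le D/4$, as otherwise there is nothing to prove.

Let $\mathbb P_u$ be the law, under $M_u$, of the algorithm's internal randomness and the first $n-1$ episodes. These determine $\pi_1,\dots,\pi_n$. By the chain rule and the definition of $\Gamma$,
$$\mathrm{KL}(\mathbb P_0,\mathbb P_{\pm v})=\frac12\,\mathbb E_M\sum_{k<n}\mathcal I(\pi_k,v)\le\frac{\mathbb E_M[R(K)]+(n-1)\ell(v)}{2\Gamma(v)}\le\frac14 .$$
Pinsker's inequality gives $\mathrm{TV}(\mathbb P_v,\mathbb P_{-v})\le2\sqrt{1/8}<3/4$.

By (1), $\sum_{k\le n}(\Delta^v(\pi_k)+\Delta^{-v}(\pi_k))\ge n\ell(v)\ge D/4$ on every history. Integrate this against $\min\{\mathbb P_v,\mathbb P_{-v}\}$, a measure of mass at least $1/4$. We obtain $\mathbb E_{M_v}[R(K)]+\mathbb E_{M_{-v}}[R(K)]\ge D/16$, which proves Thm. 3. ∎

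## C The Regret Modulus is Attainable: Proofs of Section 3.2

Let $\bar{\mathcal C}=1+\mathcal C_K(M)$. Let $\mathcal F_0^k$ be the history before the signs of episode $k$ are drawn, and write $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_0^k]$. For $h\ge1$, let $\mathcal F_h^k$ also contain the signs and everything up to the choice of $a_h^k$.

We show that, with probability at least $1-K^{-3}$,
$$\sum_{\text{all episodes}}\mathbb E_k\Delta(\pi_k)\le16000\,B^2\gamma\,\bar{\mathcal C}.\tag{4}$$
The left side is at most $HK$ and $B^2\gamma=O(d^7H^6\iota^4)$, so (4) implies the regret bound of Thm. 4. The running time is polynomial because PLAN evaluates values only at stored states.

If $16B^2\bar{\mathcal C}cd>K$, then (4) is trivial, so assume otherwise. We will only need phases with $\eta\le16B^2\bar{\mathcal C}$. In these phases $d$, $H$, $B$ and $c\eta$ are all at most $K$. Fix such a phase and condition on the history before it.

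### C.1 The Good Event

Define $b_h^k=2q_h^k+3cp_h^k$ and $\zeta_h^i(f)=f(s_{h+1}^i)-P_hf(s_h^i,a_h^i)$. The functions $q_h^k$ and $p_h^k$ take values in $[0,1]$ and are nonincreasing in $k$.

Let $\mathcal V_{H+1}=\{0\}$. For $h\le H$, let $\mathcal V_h$ consist of the functions
$$s\mapsto\max_a\Big[\phi_h^\top w+\phi_h^\top A\phi_h+\min\big\{G_h,\ \phi_h^\top z+(\phi_h^\top A'\phi_h)^{1/2}\big\}\Big]$$
clipped to $[-T,T+G_0]$, where $A,A'\succeq0$ and $\|w\|,\|z\|,\|A\|,\|A'\|\le16K^2$. Moving each parameter by at most $\kappa\le1$ changes the function by at most $4\sqrt\kappa$. Hence $\mathcal V_h$ has a $1/K$-net in sup norm of log-cardinality $O(d^2\iota)$. The hidden constant does not depend on $C_\beta$ or $C_c$.

**Lemma 9.** *Let $\tau=1/(192dH\iota)$. There is a universal constant $C_1$, independent of $C_\beta$ and $C_c$, such that the following hold with probability at least $1-6He^{-\iota}$, for all $k$, $h$ and $V\in\mathcal V_{h+1}$.*

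*(E1) With $f=\min\{V,T\}$,*
$$\Big\|\sum_{i<k}x_h^i\big(y_h^i-r_h(s_h^i,a_h^i)+\zeta_h^i(f)\big)\Big\|_{(\Lambda_h^k)^{-1}}\le C_1dH\sqrt\iota .$$

*(E2) With $f=(V-T)_+/G_0\in[0,1]$,*
$$\Big\|\sum_{i<k}x_h^i\zeta_h^i(f)/\sigma_h^i\Big\|_{(\Sigma_h^k)^{-1}}\le\tau\sum_{i<k}P_hf(s_h^i,a_h^i)+C_1d^2\iota/\tau .$$

*(E3) For $0\le h<H$,*
$$\sum_{i\le k}\mathbb E\Big[\sum_{j>h}b_j^i(s_j^i,a_j^i)\,\Big|\,\mathcal F_h^i\Big]\le\gamma .$$

*(E4) Each of $\sum_{i\le k}X_i$ and $\sum_{i\le k}\mathbb E_iX_i$ is at most twice the other plus $\eta\gamma/2$.*

*Proof.* (E1) Apply Prop. 13(i) to the reward noise. Apply it also to $\zeta_h^i(f)$, which is $T$-sub-Gaussian, for each $V$ in the net, and take a union bound. Replacing $V$ by its nearest net point changes the norm by at most 2.

(E2) Drop the index $h$. The norm equals $\sum_{i<k}(\omega^\top x^i/\sigma^i)\zeta^i(f)$ for some $\omega$ with $\|\omega\|_{\Sigma^k}=1$. For this vector, $\|\omega\|\le1$ and
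$$|\omega^\top x^i|\le\|x^i\|_{(\Sigma^k)^{-1}}\le\|x^i\|_{(\Sigma^i)^{-1}}\le\sigma^i .$$
It therefore suffices to bound $\sum_{i<k}Z_i$ uniformly over $\|\omega\|\le1$ and $f$, where
$$Z_i=\mathrm{clip}_{[-1,1]}(\omega^\top x^i/\sigma^i)\,\zeta^i(f).$$
For fixed $\omega$ and $f$, these are martingale differences bounded by 1. Their conditional variance is at most $Pf(s^i,a^i)$, since $f^2\le f$.

Apply Prop. 14 with a union bound over the net of $\mathcal V_{h+1}$ and a $K^{-2}$-net of the unit ball. Since $\sigma^i\ge1/K$, passing to the nets changes $\sum Z_i$ by at most 3 and $\sum Pf$ by at most 1.

(E3) Along the observed pairs, Prop. 13(ii) gives $\sum_iq_h^i\le2d\log(1+K)$. The vector $x_h^i/\sqrt{\sigma_h^i}$ has squared $(\Sigma_h^i)^{-1}$-norm equal to $p_h^i$ whenever $p_h^i\ge1/K$. The same proposition thus gives $\sum_ip_h^i\le1+2d\log(1+K^2)$.

Consequently $\sum_{i,j}b_j^i(s_j^i,a_j^i)\le3cdH\iota$, and each episode contributes at most $5cH$. The second part of Prop. 14, for the filtration $(\mathcal F_h^i)_i$, bounds the sum of conditional expectations by $6cdH\iota+20cH\iota\le\gamma$.

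(E4) Apply the second part of Prop. 14, using $0\le X_i\le3\eta H^2$ and $12\eta H^2\iota\le\eta\gamma/2$.

After the union bounds over the nets, we have used at most $6H$ events, each with failure probability $e^{-\iota}$. ∎

We take $C_\beta\ge C_1+15$ and $C_c\ge4(192C_1+1)$. There are at most $K$ relevant prices, so Lem. 9 holds for all their phases with probability at least $1-K^{-3}$. We work on this event.

### C.2 Errors in the Dynamics Act as Rewards

**Lemma 10.** *In every episode $k$ and for every $\varepsilon$, the output of PLAN$(\varepsilon)$ satisfies, at all $(h,s,a)$,*
$$Q_h=g_h+e_h+P_hV_{h+1},\qquad g_h=r_h+\phi_h^\top u_h+\eta q_h^k,$$
*with the following properties.*

1. *$u_h=\xi_h+2\beta\sqrt H(\Lambda_h^k)^{-1/2}\varepsilon_h$ with $\|\xi_h\|_{\Lambda_h^k}\le\beta$. In particular, $\|u_h\|_{\Lambda_h^k}\le B$.*
2. *$0\le e_h\le3c\eta p_h^k$. Moreover, $e_h\ge c\eta p_h^k$ wherever the cap $G_h$ is not active.*
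3. *$-2(H-h+1)\le Q_h\le T+G_{h-1}$, and $V_h\in\mathcal V_h$.*

*Proof.* Since $\eta\ge B^2$, property 1 gives $|\phi_h^\top u_h|\le B(q_h^k)^{1/2}\le\eta q_h^k/2+1/2$. Hence property 1 implies
$$\tfrac12\eta q_h^k-2\le g_h\le\tfrac32\eta q_h^k+2.\tag{5}$$

We use induction on $k$ and, for fixed $k$ and $\varepsilon$, backward induction on $h$. Assume the claims for all earlier episodes and for the stages $j>h$ of the current call. A superscript $i<k$ refers to the call that produced $\pi_i$.

**Step 1. The bounded part.** Define $u_h=w_h-\theta_h-\mu_h(\min\{V_{h+1},T\})$, and define $\xi_h$ as in property 1. Then $\xi_h$ is the error of a ridge regression whose parameter has norm at most $\sqrt d(1+T)$. Since $V_{h+1}\in\mathcal V_{h+1}$, (E1) gives
$$\|\xi_h\|_{\Lambda_h^k}\le C_1dH\sqrt\iota+\sqrt d(1+T)\le\beta .$$
This proves property 1, and
$$Q_h=g_h+P_h\min\{V_{h+1},T\}+\min\{G_h,\phi_h^\top z_h+2c\eta p_h^k\}.\tag{6}$$

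**Step 2. Comparison with earlier episodes.** We claim that, for $i<k$ and $j>h$,
$$V_j\le3V_j^i+8(H-j+1).\tag{7}$$
This is trivial for $j=H+1$. Suppose it holds for $j+1$. By (5) and $q_j^k\le q_j^i$, we have $g_j\le3g_j^i+8$. Fix $(s,a)$ and distinguish two cases.

- If the cap is not active at $(s,a)$ in episode $i$, then $e_j\le3c\eta p_j^k\le3c\eta p_j^i\le3e_j^i$. Adding the bounds on $g_j$, $e_j$ and $P_jV_{j+1}$ gives $Q_j\le3Q_j^i+8(H-j+1)$.
- If the cap is active, then (6) gives $Q_j^i=g_j^i+P_j\min\{V_{j+1}^i,T\}+G_j$, while $Q_j\le g_j+P_j\min\{V_{j+1},T\}+G_j$. The hypothesis implies $\min\{V_{j+1},T\}\le3\min\{V_{j+1}^i,T\}+8(H-j)$. Since $G_j\ge0$, the same inequality follows.

Maximizing over $a$ proves (7).

Let $U^i(s)=\mathbb E_{\pi_i}[\sum_{j>h}b_j^i(s_j,a_j)\mid s_{h+1}=s]$. The policy $\pi_i$ is greedy for $Q^i$, and $g_j^i+e_j^i\le2+\eta b_j^i$. Hence $V_{h+1}^i\le2H+\eta U^i$. Since $T=14H$, (7) yields $(V_{h+1}-T)_+\le3\eta U^i$ for every $i<k$. By (E3),
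$$\sum_{i<k}P_h(V_{h+1}-T)_+(s_h^i,a_h^i)\le3\eta\sum_{i<k}P_hU^i(s_h^i,a_h^i)\le3\eta\gamma.\tag{8}$$

**Step 3. The excess part.** Let $\bar z=\mu_h((V_{h+1}-T)_+)$, so $\|\bar z\|\le\sqrt dG_0$. We have
$$\Sigma_h^k(z_h-\bar z)=\sum_{i<k}x_h^i\,\zeta_h^i\big((V_{h+1}-T)_+\big)/\sigma_h^i-\bar z .$$
By (E2) and (8),
$$\|z_h-\bar z\|_{\Sigma_h^k}\le3\eta\gamma\tau+2\eta H\big(C_1d^2\iota/\tau+\sqrt d\big)\le\tfrac12c\eta+\tfrac12c\eta .$$
Thus $\phi_h^\top z_h+2c\eta p_h^k$ exceeds $P_h(V_{h+1}-T)_+$ by an amount in $[c\eta p_h^k,3c\eta p_h^k]$. Also $P_h(V_{h+1}-T)_+\le G_h$, by property 3 at stage $h+1$ (trivially if $h=H$). Therefore
$$e_h:=\min\{G_h,\phi_h^\top z_h+2c\eta p_h^k\}-P_h(V_{h+1}-T)_+$$
satisfies property 2, and (6) becomes the stated Bellman equation.

**Step 4. Range.** By (5), $Q_h\ge P_hV_{h+1}-2$. By (5), (6) and $\eta\ge4$, we have $Q_h\le2\eta+T+G_h=T+G_{h-1}$. So $V_h$ is unchanged by clipping to $[-T,T+G_0]$.

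Its parameters satisfy $\|w_h\|\le\sqrt d(1+T)+B$, $\|z_h\|\le\sqrt dG_0+c\eta$, $\|A\|\le\eta$ and $\|A'\|\le4c^2\eta^2$. All four are at most $16K^2$, so $V_h\in\mathcal V_h$. ∎

The conclusion for episode $k$ uses (E1)–(E3) only through earlier episodes. It therefore holds on an $\mathcal F_0^k$-measurable event, for all signs at once, and we may take $\mathbb E_k$ of its consequences.

### C.3 Regret Within a Phase

Fix $k$. Write $q(\nu)=\mathbb E_\nu\sum_hq_h^k(s_h,a_h)$ and define $b(\nu)$ likewise. By Lem. 10, the greedy policy $\pi$ of a call to PLAN maximizes $W(\nu)=\mathbb E_\nu\sum_h(g_h+e_h)$ over $\Pi$. Moreover,
$$\eta q(\nu)\le W(\nu)-\langle\theta+u,\Psi^\nu\rangle\le\eta b(\nu)\qquad\text{for all }\nu\in\Pi.\tag{9}$$

**Lemma 11.** *If $\eta\ge8B^2\bar{\mathcal C}$, every call to PLAN satisfies*
$$\ell(2u)\le\bar{\mathcal C}/K+\eta b(\pi),\qquad\Delta(\pi)\le\bar{\mathcal C}/K+3\eta b(\pi).$$

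*Proof.* Let $L=\ell(2u)$. For any $\nu$, the inequality $W(\nu)\le W(\pi)$ and (9) give
$$\eta q(\nu)\le\langle\theta+u,\Psi^\pi-\Psi^\nu\rangle+\eta b(\pi).\tag{10}$$
The inner product is at most $\Delta^u(\nu)$, which is at most $2\Delta(\nu)+L/2$ by (1) and (3).

Suppose $L>\bar{\mathcal C}/K$, since otherwise the first claim holds. By Def. 2, $\Gamma(2u)\le\mathcal C_K(M)<\bar{\mathcal C}$. So some policy $\nu$ satisfies
$$\Delta(\nu)+L\le\bar{\mathcal C}\,\mathcal I(\nu,2u)\le4B^2\bar{\mathcal C}\,q(\nu)\le\tfrac12\eta q(\nu).$$
Substituting in (10) gives $2\Delta(\nu)+2L\le2\Delta(\nu)+L/2+\eta b(\pi)$. Hence $L\le\eta b(\pi)$.

For the second claim, take $\nu=\pi^\star$ in (10) and apply (2) to $2u$:
$$\Delta(\pi)\le\langle u,\Psi^\pi-\Psi^\star\rangle+\eta b(\pi)\le\tfrac12(L+\Delta(\pi))+\eta b(\pi).$$
Thus $\Delta(\pi)\le L+2\eta b(\pi)$. ∎

**Lemma 12.** *In every episode,*
$$\mathbb E_k\Delta(\pi_k)\le11\,\mathbb E_kX_k+\eta\,\mathbb E_kb(\pi_k).$$
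*If $\eta\ge8B^2\bar{\mathcal C}$, then also*
$$\mathbb E_kX_k\le3\bar{\mathcal C}/K+8\eta\,\mathbb E_kb(\pi_k).$$

*Proof.* Tildes refer to the second call. By property 3 of Lem. 10, the sum defining $X_k$ is at most $H(2T+G_0)\le3\eta H^2$, so the truncation is inactive. Telescoping the Bellman equation of $\widetilde Q$ shows that, given both sign vectors, $X_k$ has mean
$$Y=\widetilde W(\widetilde\pi)-\widetilde W(\pi_k)\ge0 .$$

*First claim.* By (9),
$$Y\ge\widetilde W(\pi^\star)-\widetilde W(\pi_k)\ge\Delta(\pi_k)-\eta b(\pi_k)+\langle\widetilde u,\Psi^\star-\Psi^{\pi_k}\rangle .$$
Let $\omega_h=(\Lambda_h^k)^{-1/2}(\Psi_h^\star-\Psi_h^{\pi_k})$. The stacked vector $\omega$ does not depend on $\widetilde\varepsilon$. By property 1 and Cauchy–Schwarz,
$$\langle\widetilde u,\Psi^\star-\Psi^{\pi_k}\rangle\ge\beta\sqrt H\,\big(2\langle\widetilde\varepsilon,\omega\rangle-\|\omega\|\big).$$
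The variable $\langle\widetilde\varepsilon,\omega\rangle$ is symmetric, with second moment $\|\omega\|^2$ and fourth moment at most $3\|\omega\|^4$. By the Paley–Zygmund inequality, it is at least $\|\omega\|/2$ with probability at least $3/32>1/11$. Since $Y\ge0$, its mean over $\widetilde\varepsilon$ is at least $(\Delta(\pi_k)-\eta b(\pi_k))_+/11$.

*Second claim.* By (9) and (1),
$$Y\le\Delta^{\widetilde u}(\pi_k)+\eta b(\widetilde\pi)\le2\Delta(\pi_k)+\ell(\widetilde u)+\eta b(\widetilde\pi).$$
Applying (3) and Lem. 11 to both calls gives $Y\le3\bar{\mathcal C}/K+6\eta b(\pi_k)+2\eta b(\widetilde\pi)$. The claim follows because $\pi_k$ and $\widetilde\pi$ have the same law given $\mathcal F_0^k$. ∎

### C.4 Proof of Theorem 4

By (E3) with $h=0$, every phase has $\sum_k\mathbb E_kb(\pi_k)\le\gamma$. The stopping rule gives $\sum_kX_k\le20\eta\gamma+3\eta H^2$, so (E4) gives $\sum_k\mathbb E_kX_k\le41\eta\gamma$. By Lem. 12, a phase with price $\eta$ contributes at most $500\eta\gamma$ to the left side of (4).

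Consider the first price with $\eta\ge8B^2\bar{\mathcal C}$. It satisfies $\eta\le16B^2\bar{\mathcal C}$. If its phase is reached, Lem. 12 gives
$$\sum_k\mathbb E_kX_k\le3\bar{\mathcal C}+8\eta\gamma\le9\eta\gamma .$$
By (E4), $\sum_kX_k\le19\eta\gamma$ throughout that phase, so the price is never doubled again. The prices used therefore sum to at most $32B^2\bar{\mathcal C}$, which proves (4). ∎

## D Comparing Representations: Proofs of Section 4

**Proof of Theorem 6.** Couple the trajectories of $\pi$ and $\pi^\star$ so that they agree until their actions first differ. Let $\varrho(\pi)$ be the probability that this happens. If the first differing action has gap below $t$, the trajectory of $\pi^\star$ lies in the event defining $m(t)$. Otherwise the gaps along $\pi$ sum to at least $t$. By Markov's inequality,
$$\varrho(\pi)\le m(t)+\Delta(\pi)/t.\tag{11}$$

Fix $v$ with $\ell=\ell(v)>0$. By (1), after possibly changing the sign of $v$, we have $\Delta^v(\pi^\star)\ge\ell/2$. Let $\pi$ be optimal in $M_v$ and put $x=\Delta(\pi)+\ell$. Then
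$$x/2\le\Delta(\pi)+\Delta^v(\pi^\star)=\langle v,\Psi^\pi-\Psi^\star\rangle.\tag{12}$$
Only the event that the trajectories differ contributes to the right side.

*General bound.* Both $\mathcal I(\pi,v)$ and $\mathcal I(\pi^\star,v)$ are at most $x/\Gamma(v)$. Cauchy–Schwarz in (12) gives $x/2\le2\sqrt{H\varrho(\pi)x/\Gamma(v)}$. By (11),
$$\Gamma(v)\le\frac{16H\varrho(\pi)}x\le\frac{16Hm(t)}\ell+\frac{16H}t .$$
The first bound follows because $\min\{K\ell,16Hm(t)/\ell\}\le4\sqrt{HKm(t)}$.

*UniSOFT bound.* Let $t_v=8\sqrt{H\mathcal I(\pi^\star,v)/\lambda_+}$. Under any policy, almost surely, $|\phi_h^\top v_h|^2\le v_h^\top\Lambda_h^\star v_h/\lambda_+$, and hence $\sum_h|\phi_h^\top v_h|\le t_v/8$. So (12) gives $x/2\le\varrho(\pi)t_v/4$, and in particular $t_v>0$. By (11), $x/2\le t_vm(t_v)/4+x/4$. Therefore
$$\ell(v)\le t_v\,m(t_v).\tag{13}$$
Taking $\pi^\star$ in the definition of $\Gamma$ gives $\Gamma(v)\le64Hm(t_v)/(\lambda_+t_v)$. The second bound follows. The example is in App. F. ∎

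**Proof of Theorem 7.** Consider a greedy epoch $j$, with $\beta$ computed for $K=n$. Plain ridge LSVI is PLAN without signs, bonuses or splitting at $T$. If $n\le\beta^2j$, the regret of the epoch is at most $H\beta^2j$. Assume otherwise.

Event (E1) holds for any adaptively collected data, so it holds for epoch $j-1$ with probability at least $1-n^{-3}$. Backward induction, as in Step 1 of Lem. 10, then gives
$$Q_h=r_h+\phi_h^\top\xi_h+P_hV_{h+1},\qquad\|\xi_h\|\le\beta\sqrt{j/n}\le1,\qquad|V_h|\le2(H-h+1).$$
The greedy policy $\pi$ is thus optimal in $M_\xi$, and (2) applied to $2\xi$ gives $\Delta(\pi)\le\ell(2\xi)$. Every policy $\nu$ has $\mathcal I(\nu,2\xi)\le4H\beta^2j/n$. If $\ell(2\xi)>0$, it follows that $\Gamma(2\xi)\ge n\ell(2\xi)/(4H\beta^2j)$. In all cases,
$$n\Delta(\pi)\le4H\beta^2j\,\mathcal C_n(M).$$
The other epochs are covered by (4). The first $K$ episodes meet $O(\iota)$ epochs, all with $n\le2K$ and therefore $\mathcal C_n\le2\mathcal C_K$. Summing proves the first claim.

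For the second claim, constants may depend on $M$. By Thm. 6, $\mathcal C_n=O(1)$. Hence an epoch of length $n$ has $\sum_k\mathbb E_k\Delta(\pi_k)\le\mathrm{polylog}(n)$ with probability $1-O(n^{-3})$. On this event, (11) with $t=n^{-1/2}$ gives $\sum_k\mathbb E_k\varrho(\pi_k)=o(n)$.

By the coupling, $\mathbb E_\pi[\phi_h\phi_h^\top]\succeq\Lambda_h^\star-\varrho(\pi)I$. Azuma's inequality, applied entrywise, shows that the design matrices of the epoch are at least $n\Lambda_h^\star-o(n)I$ with probability $1-O(n^{-3})$.

Thus every sufficiently late epoch is greedy, with $\max_h\|\xi_h\|\le\beta\sqrt{j/n}$, except with probability $O(n^{-3})$. By (13), its expected regret is at most $n^{(1-\alpha)/2}\mathrm{polylog}(n)+O(n^{-2})$. This is summable over $n=2^j$ when $\alpha>1$. ∎

**Proof of Corollary 8.** Let $F_h^j$ be the space of functions that are linear in $\phi_h^{(j)}$, and let $F_h=\bigcap_jF_h^j$. Then $F_h$ contains $r_h$ and every $P_hV$. Hence the subspace $E_h=\{w:\phi_h^{(1)\top}w\in F_h\}$ contains $\theta_h^{(1)}$ and every $\mu_h^{(1)}(V)$.

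Let $\phi_h$ be the orthogonal projection of $\phi_h^{(1)}$ onto $E_h$. It satisfies Asm. 1 with the same parameters, and its linear functions lie in $F_h$. The quantities $\ell$ and $\mathcal I$ depend on $v$ only through the functions $\phi_h^\top v_h$. The modulus of $\phi$ is therefore a supremum over a subset of the perturbations available to any element of $\mathcal Z$. Apply Thm. 4. ∎

## E Auxiliary Results

**Proposition 13** (Abbasi-Yadkori et al., 2011, Thm. 1 and Lem. 11). *Let $A_k=I+\sum_{i<k}x_ix_i^\top$.*

*(i) If the $x_i$ are predictable and the $\zeta_i$ are conditionally centered and $\sigma$-sub-Gaussian, then with probability at least $1-\delta$, for all $k$,*
$$\Big\|\sum_{i<k}x_i\zeta_i\Big\|^2_{A_k^{-1}}\le\sigma^2\big(\log\det A_k+2\log(1/\delta)\big).$$

*(ii) For any vectors $x_i$, $\ \sum_{i<k}\min\{1,\|x_i\|^2_{A_i^{-1}}\}\le2\log\det A_k$.*

**Proposition 14** (Freedman's inequality). *Let $Z_i\le1$ be martingale differences, let $\mathbb E_i$ condition on the past, and fix $\tau\in(0,1]$. With probability at least $1-\delta$, for all $k$,*
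$$\sum_{i\le k}Z_i\le\tau\sum_{i\le k}\mathbb E_iZ_i^2+\frac{\log(1/\delta)}\tau .$$
*For adapted $Y_i\in[0,D]$, each of the following holds for all $k$ with probability at least $1-\delta$:*
$$\sum_{i\le k}\mathbb E_iY_i\le2\sum_{i\le k}Y_i+4D\log\tfrac1\delta,\qquad\sum_{i\le k}Y_i\le2\sum_{i\le k}\mathbb E_iY_i+4D\log\tfrac1\delta .$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp(\tau\sum Z_i-\tau^2\sum\mathbb E_iZ_i^2)$ is a supermartingale. Ville's inequality gives the first part. For the second, take $Z_i=\pm(Y_i-\mathbb E_iY_i)/D$ and $\tau=1/2$. ∎

## F Examples

**A small modulus with a small gap.** Take the bandit of Lattimore and Szepesvári (2017), with arms $(1,0)$, $(0,1)$ and $(1-\epsilon,2\epsilon)$, parameter $\theta=(1,0)$, and $\epsilon=K^{-1/2}\le2/5$. It is not UniSOFT, and $1/\Delta_{\min}=\sqrt K$.

For $\|v\|\le1/3$, the first arm stays optimal, so $\ell(v)=0$. For larger $v$, one of the first two arms has information at least $\|v\|^2/2$. Thus $\Gamma(v)\le2(1+2\|v\|)/\|v\|^2\le30$, and $\mathcal C_K\le30$.

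**Two representations of one MDP (Theorem 6).** Let $H=1$ and $a\in\{\pm1\}$. Let $s\in[-1,1]$ be symmetric with $\mathbb P(|s|<t)=t^\alpha$ for $t\le1$, and let $r(s,a)=(1+as)/2$. The gap at $s$ is $|s|$, so the margin is $\alpha$.

The representation $\phi=r$ is UniSOFT. It has $\ell(v)=0$ for $|v|\le1$. For $|v|>1$, it has $\Gamma(v)\le2|v|/(v^2/4)\le8$.

Now take $\phi=(r,\mathbf 1\{as<0\})/\sqrt2$ and $v=(0,\sqrt2t)$ with $t\le1$. This perturbation adds $t$ to the reward of the suboptimal action. Hence
$$\ell(v)=\mathbb E(t-|s|)_+=\frac{t^{1+\alpha}}{1+\alpha},\qquad\mathcal I(\pi,v)=t^2\varrho(\pi).$$
By (2), $\Delta(\pi)+\ell(v)\ge t\varrho(\pi)$, so $\Gamma(v)\ge1/t$. Choosing $t=K^{-1/(2+\alpha)}$ gives $\mathcal C_K\ge K^{1/(2+\alpha)}/(1+\alpha)$. ∎

**Bellman closure (Proposition 5).** Let $\epsilon=K^{-1/2}$ and $|\mathcal A|=16K$. Stage 1 has one state, features $(1,0)$ and no reward. Stage 2 has features $(1,\psi(s,a))/2$ and four states:

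- At $s^{\rm d}$, one action has $\psi=\epsilon$ and all others have $\psi=-\epsilon$.
- At $s^0$, $s^+$ and $s^-$, all actions have $\psi=0$, $1$ and $-1$, respectively.

For $a^\circ\in\mathcal A$ and $\chi\in\{\pm1\}$, the MDP $M(a^\circ,\chi)$ has $\theta_2=(1,\chi)$. Every first action leads to $s^{\rm d}$ with probability $1/2$. Otherwise, $a^\circ$ leads to $s^+$ or $s^-$ with equal probability, and all other actions lead to $s^0$. The backup of any linear $Q_2$ is the same for all first actions, so Bellman closure holds.

*The modulus is small.* Let $t$ be the second coordinate of $v_2$. Then $\ell(v)=\frac\epsilon2(|t|-1)_+$. An optimal policy that starts with $a^\circ$ has information at least $t^2/8$. So $\Gamma(v)\le4\epsilon(|t|-1)/t^2\le1$ whenever $\ell(v)>0$, and $\mathcal C_K\le1$.

*The regret is large.* Let $M(\emptyset,\chi)$ be the same MDP with no special action. Over $K$ episodes, the KL divergence between $M(\emptyset,1)$ and $M(\emptyset,-1)$ is $K\epsilon^2/4=1/4$. The gaps of any policy in these two MDPs sum to $\epsilon/2$. As in App. B, the expected regret for some $\chi$ is therefore at least
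$$\tfrac14\big(1-\sqrt{1/8}\big)\sqrt K>0.16\sqrt K .$$

At most $K$ distinct first actions are played. So under $M(\emptyset,\chi)$, some $a^\circ$ is ever played at stage 1 with probability at most $1/16$. Couple the runs on $M(\emptyset,\chi)$ and $M(a^\circ,\chi)$ until this happens. Every policy has the same gap in both MDPs, and $R(K)\le\sqrt K/2$ always. The expected regret on $M(a^\circ,\chi)$ is thus at least $(0.16-1/32)\sqrt K\ge\sqrt K/8$. ∎
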